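\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE \bf From Approximate Consensus to a Common Submodular Maximizer:\\ A Communication Threshold at $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average consensus leaves the agents of a network with slightly different estimates of a global objective. We ask how many further bits they must exchange to select the same near-optimal set of at most $K$ out of $m$ elements. Each agent is given an arbitrarily accurate, but inexact, estimate of the entire objective and unlimited computation, and there is no shared randomness. For monotone submodular objectives, the answer has a threshold at the greedy ratio. Every fixed ratio below $1-1/e$ is attained, up to an additive term proportional to the estimation error, with a single message of $O(\log^3m\log\log m)$ bits, whatever the value of $K$. Every fixed ratio above $1-1/e$ requires $\Omega(K\log(m/K))$ bits once $K$ and $m/K$ are large, which is the cost of naming the set. The polylogarithmic bound cannot be made logarithmic: for $K\le\sqrt m$, every constant ratio requires $\Omega(\min\{K,\log m/\log\log m\}\log m)$ bits. Finally, for any fixed submodularity ratio $\gamma<1$, every constant approximation ratio requires $\Omega(K)$ bits once $K$ and $m/K$ are large.
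\end{abstract}

\section{Introduction}
Many distributed optimization methods are built on average consensus. After finitely many steps, the estimates held by the agents are close but not equal. In convex optimization this is harmless, since nearby solutions are good enough. When the decision is a set, such as a choice of sensor locations, an arbitrarily small discrepancy can lead two agents to different decisions.

Ye and Sundaram \cite{ye2020} address this issue in their distributed greedy algorithm, which maximizes an average of monotone submodular functions under a cardinality constraint $K$. In each of its $K$ rounds, averaging is followed by an \emph{agreement phase}, in which the agents intersect their lists of nearly best elements across the network. The algorithm attains the ratio $1-1/e$ up to an additive term, and it attains $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$. Longer averaging shrinks the additive term, but the agreement phases remain. They can be trimmed to about $K\log m$ bits per link, where $m$ is the size of the ground set, by having one agent name the selected elements. In this paper we ask how much further they can be reduced, given that all the agents already know almost the same function.

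\subsection*{Related Work}
The ratio $1-1/e$ of the greedy algorithm \cite{nemhauser1978} is optimal in polynomial time unless P$=$NP \cite{feige1998}. Communication lower bounds for submodular maximization appear in \cite{dobzinski2013,feldman2020}. Those bounds rely on the parties holding very different inputs. In our setting, each agent can compute an almost optimal set on its own.

The closest line of work is on list replicability \cite{dixon2023,chase2023}, which uses topological arguments to bound the number of different answers that an algorithm produces from nearby data. Our use of a fixed-point theorem follows that idea. The rounding schemes of \cite{saks1999,dixon2023} allow agreement on an approximation of a $D$-dimensional vector with about $\log D$ bits. Applied to the values of all feasible sets, they again give order $K\log(m/K)$ bits. We are not aware of a better upper bound for our problem, or of an earlier superlogarithmic lower bound.

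Several of our tools have earlier sources. Submodular functions with exponentially many peaks were introduced by Dobzinski and Vondr\'ak \cite{dobzinski2013}, whose construction yields a gap of $3/4$ under a cardinality constraint. We need the gap $1-1/e$, and so must allow a set to be near several peaks at once. Balcan and Harvey \cite{balcan2011} construct submodular functions that are small on a family of sets with good expansion. We need arbitrary families, and use the information inequalities for Kolmogorov complexity \cite{hammer2000}. Our upper bound uses a parallel fractional greedy method of the type in \cite{chekuri2019,ene2019}. Its rounding step combines a Gaussian comparison inequality \cite{muller2000} with the idea, from \cite{chlt2019}, of obtaining pseudorandomness from a low-dimensional Gaussian with small correlations.

\subsection*{Contributions}
We work with private randomness and unlimited local computation, and count only the bits exchanged after averaging. First, we show that $O(\log^3m\log\log m)$ bits suffice for any fixed ratio below $1-1/e$, with an additive term proportional to the consensus error (Theorem~\ref{thm:upper}). The main step rounds a fractional solution to a quasipolynomial list of sets without looking at the objective. Second, for large $K$ and $m/K$, any fixed ratio above $1-1/e$ costs $\Omega(K\log(m/K))$ bits, which is optimal (Theorem~\ref{thm:above}). For $K=\sqrt m$, the cost therefore jumps from polylogarithmic to polynomial at the ratio achieved in \cite{ye2020}. Third, we prove a lower bound for every constant ratio, which is asymptotically exact for slowly growing $K$ and reaches order $\log^2m/\log\log m$ (Theorem~\ref{thm:below}). Finally, although the analysis in \cite{ye2020} carries over to $\gamma<1$, our improvement does not: order $(1-\gamma)K$ bits are then needed for any constant ratio, if $m/K$ and $(1-\gamma)K$ are large (Theorem~\ref{thm:weak}). All the lower bounds hold for every positive consensus error.

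\subsection*{Notation and terminology}
The ground set is $V$, with $m\triangleq|V|$. A set $S\subseteq V$ is \emph{feasible} if $|S|\le K$, and $\OPT(f)$ is the largest value of $f$ on a feasible set. We write $f(A\mid S)\triangleq f(A\cup S)-f(S)$ and $\|f\|\triangleq\max_S|f(S)|$, and omit braces around singletons. For $z\in\mathbb{R}^V_{\ge0}$, let $|z|\triangleq\sum_vz_v$. The indicator vector of $S$ is $\mathbf{1}_S$, and $t_+\triangleq\max\{t,0\}$. The base of $\log$ is $2$.

\section{Problem Formulation}
We begin with the class of objectives (see \cite{das2018}).

\begin{definition}
For $\gamma\in(0,1]$, let $\cF_\gamma$ be the set of monotone nondecreasing functions $f:2^V\to[0,1]$ with $f(\emptyset)=0$ and submodularity ratio at least $\gamma$, i.e.,
\begin{equation}\label{eqn:ratio}
\sum_{a\in X\setminus S}f(a\mid S)\ge\gamma f(X\mid S),\quad\forall X,S\subseteq V.
\end{equation}
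\end{definition}

The set $\cF_\gamma$ is compact and convex, and $\cF_1$ consists of the submodular functions in it.

Consider $n\ge2$ agents on a connected graph, with local functions $f_i\in\cF_\gamma$ and global objective $f\triangleq\frac1n\sum_if_i$. Let $W$ be a symmetric doubly stochastic weight matrix whose second largest eigenvalue modulus is $\mu<1$. If the agents average all of their function values for $T$ steps, agent $i$ obtains $g_i=\sum_j(W^T)_{ij}f_j$. These functions belong to $\cF_\gamma$, have average $f$, and satisfy $\|g_i-f\|\le\sqrt n\mu^T$ \cite[Lemma~1]{ye2020}. We take this state as the starting point.

\begin{assumption}\label{ass:input}
The input of agent $i$ is a function $g_i\in\cF_\gamma$. The objective is $f=\frac1n\sum_ig_i$, and $\|g_i-f\|\le\epsilon$ for all $i$, where $\epsilon>0$ is known.
\end{assumption}

\begin{assumption}\label{ass:protocol}
The agents have identities, know the graph, and have unlimited computation and independent private random bits. They run an interactive protocol, after which each outputs a feasible set.
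\end{assumption}

\begin{definition}
Let $\alpha\in(0,1]$ and $\Delta\ge0$. A protocol \emph{achieves $(\alpha,\Delta)$ on $\cF_\gamma$} if, on every input, with probability at least $1/2$ all agents output the same set $S$ and
\begin{equation}\label{eqn:goal}
f(S)\ge\alpha\OPT(f)-\Delta.
\end{equation}
A \emph{cut} is a partition of the agents into two nonempty groups. The protocol \emph{uses $b$ bits across the cut} if the communication between the groups has at most $2^b$ possible transcripts.
\end{definition}

Every estimate computed by the algorithm of \cite{ye2020} is a marginal value $g_i(v\mid S)$. That algorithm is thus a protocol in the above sense, in which only the agreement phases are charged.

\begin{remark}
If $\epsilon=0$, no communication is needed. If the agents share $s$ random bits, our lower bounds apply to $b+s$, since one agent could generate those bits and broadcast them.
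\end{remark}

\section{Distributed Agreement Algorithm}
In this section $\gamma=1$, and we abbreviate $\OPT(f)$ as $\OPT$. Only agent $1$ speaks. It can therefore compute everything it has to say in advance, and send it as one message along a spanning tree.

For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x_v$, and let $F(x)\triangleq\E f(R(x))$. The function $F$ is nondecreasing and concave along nonnegative directions \cite{calinescu2011}. For $z\in\mathbb{R}_{\ge0}^V$ and a set function $g$, let $\Psi_g(z)\triangleq\E g(R(1-e^{-z}))$, with the exponential taken coordinatewise, and let $\Psi\triangleq\Psi_f$. Then
\begin{equation*}
\partial_v\Psi_g(z)=\E\,g\big(v\mid R(1-e^{-z})\big).
\end{equation*}
By submodularity, $\partial_v\Psi$ is nonincreasing in every coordinate. Hence $\Psi(tz)\le t\Psi(z)$ for $t\ge1$. Submodularity also gives
\begin{equation}\label{eqn:certificate}
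\OPT\le\Psi(z)+K\max_v\partial_v\Psi(z).
\end{equation}

Fix $\delta\le1/4$ such that $1/\delta$ is an integer, and suppose that $K>\delta^{-2}$. Algorithm~\ref{alg:main} first lets the agents agree on a fractional solution $x$. It then selects a set from a list $\cL(x)$, which is constructed in Lemma~\ref{lem:list}.

\begin{algorithm}
\caption{Agreement Algorithm (at agent $i$)}\label{alg:main}
\textbf{Input:} $g_i$, $K$, $\epsilon$\\
\textbf{Design parameter:} $\delta$\\
\textbf{Output:} a feasible set $S$
\begin{algorithmic}[1]
\State Agree on a scale $\Gamma$, or output $\emptyset$ and stop
\State $z_v=\delta K/m$ for all $v\in V$
\For{$\lambda=(1-\delta)\Gamma/K,\ (1-2\delta)\Gamma/K,\dots,0$}
\State $A=V$
\While{$A\ne\emptyset$ and $|z|<K$}
\State $y_{i,v}=\partial_v\Psi_{g_i}((1+\delta)z)$ for all $v\in V$
\State Read $c\in\{0,\dots,m\}$ from agent $1$
\State $A=\{v\in A:y_{i,v}\ge\lambda+(10c+2)\epsilon\}$
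\State Multiply $z_v$, $v\in A$, by the largest common
\Statex \hspace{3em}factor in $[1,1+\delta]$ that keeps $|z|\le K$
\EndWhile
\EndFor
\State $x=1-e^{-z}$
\State Read from agent $1$ the index of a set $S\in\cL(x)$ that maximizes $g_1$
\end{algorithmic}
\end{algorithm}

In line 1, let $o_i\triangleq\OPT(g_i)$, so that $|o_i-\OPT|\le\epsilon$. If $o_1\le4\epsilon$, agent $1$ tells everyone to stop, and in this case $\OPT\le5\epsilon$. Otherwise, it sends $\lceil\log o_1\rceil$ modulo $3$. Since $o_i/o_1\in(1/2,3/2)$, every agent can recover $\lceil\log o_1\rceil$. The agents set $\Gamma=2^{1+\lceil\log o_1\rceil}$, which satisfies $\OPT\le\Gamma\le6\OPT$.

In line 7, agent $1$ chooses $c$ so that none of its $m$ numbers $y_{1,v}$ is within $4\epsilon$ of $\lambda+(10c+2)\epsilon$. Such a $c$ exists because the $m+1$ intervals in question are disjoint. Since
\begin{equation}\label{eqn:estimate}
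|y_{i,v}-\partial_v\Psi((1+\delta)z)|\le2\epsilon
\end{equation}
for all $i$, the agents compute the same set in line 8. By induction, they all hold the same $A$ and $z$ throughout.

\begin{lemma}\label{lem:fractional}
Lines 2--12 use $O(\delta^{-2}\log^2m)$ bits. They produce $x\in[1/m,1)^V$ with $|x|\le K$ and
\begin{equation*}
F(x)\ge(1-1/e-8\delta)\OPT-14Km\epsilon.
\end{equation*}
\end{lemma}
\begin{proof}
For each $\lambda$, the set $A$ only shrinks, and a coordinate can be multiplied by $1+\delta$ at most $\log_{1+\delta}(m/\delta)$ times. As $1/\delta<\sqrt m$, line 7 is executed $O(\delta^{-2}\log m)$ times. Moreover, $|x|\le|z|\le K$ and $x_v\ge\delta K/(2m)\ge1/m$.

We claim that while $z$ is being increased at level $\lambda$,
\begin{equation}\label{eqn:invariant}
\OPT\le(1+\delta)\Psi(z)+K\lambda+\delta\Gamma+14Km\epsilon.
\end{equation}
At the first level this holds because $K\lambda+\delta\Gamma=\Gamma$. At a later level, every $v$ was removed from $A$ during the preceding level. By \eqref{eqn:estimate}, at that moment $\partial_v\Psi((1+\delta)z)\le\lambda+\delta\Gamma/K+14m\epsilon$. This remains true as $z$ grows, so \eqref{eqn:certificate} at $(1+\delta)z$ gives \eqref{eqn:invariant}.

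Let $B\triangleq(1-7\delta)\OPT-14Km\epsilon$. We may assume that $B\ge0$ and that the final value of $\Psi$ is at most $\OPT$, since otherwise the lemma is immediate. Then \eqref{eqn:invariant} gives $\lambda\ge(B-\Psi(z))/K$. View line 9 as a continuous motion. It stays below the point used in line 6, so by \eqref{eqn:estimate} the moving coordinates have $\partial_v\Psi\ge\lambda$. Thus $d\Psi/d|z|\ge(B-\Psi)/K$. If $|z|$ reaches $K$, integration from $\delta K$ gives
\begin{equation*}
\Psi(z)\ge(1-e^{-(1-\delta)})B\ge(1-1/e-\delta)B.
\end{equation*}
Otherwise, the level $\lambda=0$ ends with $A=\emptyset$. Then \eqref{eqn:certificate} gives $\OPT\le(1+\delta)\Psi(z)+14Km\epsilon$, so $\Psi(z)\ge B$. In both cases the lemma follows from $F(x)=\Psi(z)$.
\end{proof}

Rounding $x$ independently can have entropy of order $K\log(m/K)$. We use a Gaussian vector of low dimension instead. The analysis relies on the following special case of the supermodular comparison theorem for Gaussian vectors.

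\begin{lemma}[\cite{muller2000}]\label{lem:gauss}
Let $X,X'$ be centered Gaussian vectors indexed by $V$, with $\E X_v^2=\E X_v'^2>0$ for all $v$ and $\E X_uX_v\le\E X'_uX'_v$ for all $u\ne v$. For every submodular $g:2^V\to\mathbb{R}$ and all thresholds $t_v$,
\begin{equation*}
\E\,g(\{v:X_v\ge t_v\})\ge\E\,g(\{v:X'_v\ge t_v\}).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:list}
Let $x\in[1/m,1)^V$ with $|x|\le K$. There is a list $\cL(x)$ of feasible sets, determined by $x$, $K$ and $\delta$, such that every $f\in\cF_1$ satisfies
\begin{equation*}
\max_{S\in\cL(x)}f(S)\ge(1-4\delta)F(x)-12\delta\OPT.
\end{equation*}
Moreover, $\log|\cL(x)|=O(d\log d)$ with $d=O(\delta^{-4}\log^3m)$.
\end{lemma}
\begin{proof}
Let $\bar\Phi$ be the standard normal tail function, and define $\theta_v$ by $\bar\Phi(\theta_v)=x_v$. Then $\theta_v\le\sqrt{2\ln m}$. Set
\begin{equation*}
\Lambda\triangleq1+\sqrt{2\ln m},\quad\sigma\triangleq\delta/\Lambda,\quad d\triangleq\lceil16\sigma^{-4}\ln m\rceil.
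\end{equation*}
Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $\sigma^2/2$ with probability at most $e^{-d\sigma^4/8}\le m^{-2}$. By a union bound and scaling, we can fix vectors $a_v\in\mathbb{R}^d$ with $\|a_v\|_2^2=1+\sigma^2$ and $\langle a_u,a_v\rangle\le\sigma^2$ for $u\ne v$.

We first define the list. If $|R|>K$, the \emph{windows} of $R$ are the $|R|$ sets of $K$ cyclically consecutive elements of $R$, in a fixed order of $V$. If $|R|\le K$, the only window is $R$. Let $\cL(x)$ consist of the windows of the sets
\begin{equation*}
R_y\triangleq\{v:\langle a_v,y\rangle\ge\theta_v\},
\end{equation*}
where $y$ ranges over the points of $\frac{\sigma}{2\sqrt d}\mathbb{Z}^d$ with $\|y\|_2^2\le d/\delta$. Then $|\cL(x)|\le m(1+4d/(\sigma\sqrt\delta))^d$, which gives the size bound.

Suppose that $|R|>K$, and weight each element of $R$ by its marginal value with respect to its predecessors in $R$. The weights sum to $f(R)$, and by submodularity the value of a window is at least its weight. Hence some window $S$ has $f(S)\ge Kf(R)/|R|$. It follows that every set $R$ has a window $S$ with
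\begin{equation}\label{eqn:window}
f(R)-\frac{\OPT}{K}(|R|-K)_+\le f(S)\le\OPT.
\end{equation}

Now let $Y$ be standard Gaussian in $\mathbb{R}^d$. Define $X_v\triangleq\langle a_v,Y\rangle$, $R^\pm\triangleq\{v:X_v\ge\theta_v\mp\sigma\}$, and
\begin{equation*}
\Xi\triangleq f(R^-)-\frac{\OPT}{K}(|R^+|-K)_+.
\end{equation*}
Rounding the coordinates of $Y$ toward zero gives a grid point $y$ with $R^-\subseteq R_y\subseteq R^+$. By \eqref{eqn:window}, we always have $\Xi\le\OPT$, and we have $\Xi\le\max_{S\in\cL(x)}f(S)$ when $\|Y\|_2^2\le d/\delta$. Markov's inequality gives
\begin{equation}\label{eqn:xi}
\max_{S\in\cL(x)}f(S)\ge\E\,\Xi-\delta\OPT.
\end{equation}

Both $f$ and $R\mapsto-(|R|-K)_+$ are submodular. By Lemma~\ref{lem:gauss}, applied to each term, $\E\,\Xi$ does not increase if we replace $X_v$ by $Z_v+\sigma Z$, where $Z$ and the $Z_v$ are independent standard normals. Make this replacement, condition on $Z$, and put $\zeta\triangleq\sigma(1+|Z|)$. The elements now enter $R^-$ independently, and likewise for $R^+$. The standard bound $-(\ln\bar\Phi)'(t)\le t_++1$ gives
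\begin{align*}
\Pr(v\in R^-\mid Z)&\ge\bar\Phi(\theta_v+\zeta)\ge x_ve^{-\zeta(\Lambda+\zeta)},\\
\Pr(v\in R^+\mid Z)&\le\bar\Phi(\theta_v-\zeta)\le x_ve^{\Lambda\zeta}.
\end{align*}
Since $F(tx)\ge tF(x)$ for $t\in[0,1]$, we obtain
\begin{equation*}
\E f(R^-)\ge(1-\Lambda\E\zeta-\E\zeta^2)F(x)\ge(1-4\delta)F(x).
\end{equation*}
Given $Z$, the mean and the variance of $|R^+|$ are at most $Ke^{\Lambda\zeta}$. For $t\in[0,1]$, convexity gives $\E e^{t(1+|Z|)}\le1+t(2e^{3/2}-1)\le1+8t$. Using $\sqrt K\le\delta K$, we get
\begin{equation*}
\E(|R^+|-K)_+\le K\,\E(e^{\Lambda\zeta}-1)+\sqrt K\,\E e^{\Lambda\zeta/2}\le11\delta K.
\end{equation*}
Substituting these two bounds into \eqref{eqn:xi} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\alpha<1-1/e$. Under Assumptions~\ref{ass:input} and~\ref{ass:protocol}, for all $n$, $K\le m$ and $\epsilon>0$, a deterministic protocol achieves $(\alpha,16Km\epsilon)$ on $\cF_1$ by broadcasting one message of $O(\log^3m\log\log m)$ bits. The implied constant depends only on $\alpha$.
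\end{theorem}
\begin{proof}
Choose $\delta$ with $24\delta\le1-1/e-\alpha$. If $K\le\delta^{-2}$, agent $1$ names a feasible maximizer of $g_1$ with $O(\log m)$ bits, losing at most $2\epsilon$. Otherwise, run Algorithm~\ref{alg:main}. If it stops in line 1, then $\OPT\le5\epsilon$ and \eqref{eqn:goal} holds. If not, line 13 loses at most $2\epsilon$ against the best set in $\cL(x)$. Lemmas~\ref{lem:fractional} and~\ref{lem:list} then give the length of the message and $f(S)\ge(1-1/e-24\delta)\OPT-16Km\epsilon$.
\end{proof}

With $\epsilon=\sqrt n\mu^T$, the additive term decays exponentially in $T$, as it does in \cite{ye2020}. The extra factor $m$ is absorbed by $O(\log m/(1-\mu))$ further averaging steps.

\section{Lower Bound Analysis}
All of our lower bounds are derived from the following property, which does not mention communication.

\begin{definition}\label{def:evasive}
Let $N\ge1$. The class $\cF_\gamma$ is \emph{$(N,M_0,M_1)$-evasive} if there is a distribution $\nu$ on feasible sets with the following property. For every nonempty family $\cA$ of at most $N$ feasible sets, some $h^\cA\in\cF_\gamma$ satisfies
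\begin{equation*}
\max_{A\in\cA}h^\cA(A)\le M_0\quad\text{and}\quad\E_{R\sim\nu}h^\cA(R)\ge M_1.
\end{equation*}
\end{definition}

An objective can thus be chosen to defeat any short list of answers. The agents, however, choose their answers after seeing the objective. We resolve this circularity with a fixed point.

\begin{lemma}\label{lem:fixed}
Suppose that $\cF_\gamma$ is $(N,M_0,M_1)$-evasive and $M_0<\alpha M_1-\Delta$. Let $\epsilon>0$, and consider a protocol that uses $b$ bits across some cut. On some input, the probability that all agents output the same set satisfying \eqref{eqn:goal} is at most $2^{b+1}/N$. In particular, achieving $(\alpha,\Delta)$ requires $b\ge\log N-2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the simplex of distributions on feasible sets. For $\pi\in\Pi$ and $t\ge1/N$, the family $\cA(\pi,t)\triangleq\{S:\pi(S)>t\}$ has at most $N$ members. Assign to the empty family any one of the functions in Definition~\ref{def:evasive}, and let
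\begin{equation*}
h_\pi\triangleq N\int_{1/N}^{2/N}h^{\cA(\pi,t)}\,dt.
\end{equation*}
By convexity, $h_\pi\in\cF_\gamma$. The families $\cA(\pi,t)$ and $\cA(\pi',t)$ differ only on a set of $t$ of measure at most $\|\pi-\pi'\|_1$, so $h_\pi$ is continuous in $\pi$. Also, $\OPT(h_\pi)\ge\E_\nu h_\pi\ge M_1$, and $h_\pi(S)\le M_0$ whenever $\pi(S)>2/N$.

Choose $\eta\in(0,\epsilon/2]$ with $M_0+2\eta<\alpha M_1-\Delta$, and fix a finite $(\eta/2)$-net of $\cF_\gamma$. Given $\pi$, draw $g_1,\dots,g_n$ independently from the net, giving $g$ probability proportional to $(\eta-\|g-h_\pi\|)_+$. All the $g_i$, and their average $f$, are within $\eta$ of $h_\pi$. Thus Assumption~\ref{ass:input} holds.

Let $i$ and $j$ be agents on opposite sides of the cut, with outputs $S_i$ and $S_j$. The law of $S_j$ is a continuous function of $\pi$. By Brouwer's theorem, we can fix $\pi$ so that $S_j$ has law $\pi$. A set $S$ satisfying \eqref{eqn:goal} has $h_\pi(S)\ge\alpha M_1-\Delta-2\eta>M_0$, and hence $\pi(S)\le2/N$.

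The last step is the usual rectangle argument for common randomness (cf.\ \cite{guruswami2016}). The inputs and random bits on the two sides of the cut are independent, so $S_i$ and $S_j$ are independent given the transcript $\tau$ across the cut. The success probability, averaged over the inputs, is therefore at most
\begin{equation*}
\sum_\tau\sum_{S:\pi(S)\le2/N}\Pr(S_i=S\mid\tau)\Pr(S_j=S,\tau)\le2^b\cdot\frac2N,
\end{equation*}
where we used $\Pr(S_j=S,\tau)\le\pi(S)$.
\end{proof}

\begin{remark}
If $W$ is invertible, the hard inputs can be taken to be exact $T$th consensus iterates, for any $T$. The function $S\mapsto(1-2^{-|S|})/2$ is interior to $\cF_1$ among functions vanishing at $\emptyset$. Mixing it into every $h^\cA$ with a small fixed weight preserves the strict inequality in Lemma~\ref{lem:fixed}, and keeps $h_\pi$ away from the boundary of $\cF_\gamma$. The rows of $(W^T)^{-1}$ sum to one, so for small $\eta$ the functions $f_j=\sum_i((W^T)^{-1})_{ji}g_i$ lie in $\cF_\gamma$. The bounds thus hold even when $W$ and $T$ are known and the arithmetic is exact, provided that the agreement protocol starts from the final iterates alone.
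\end{remark}

The next lemma lets us define hard functions on small sets only.

\begin{lemma}\label{lem:truncate}
Let $t>0$, and let $G$ be a monotone nondecreasing function on the sets of size at most $t+2$, with $G(\emptyset)=0$. Suppose that $G(S)\ge1$ when $|S|\ge t$, and that $G(a\mid S\cup a')\le G(a\mid S)$ when $|S|<t$ and $a,a'\notin S$ are distinct. Define $h(S)\triangleq\min\{1,G(S)\}$ for $|S|<t$, and $h(S)\triangleq1$ otherwise. Then $h\in\cF_1$.
\end{lemma}
\begin{proof}
It suffices to check monotonicity and submodularity on each quadruple $S$, $S\cup a$, $S\cup a'$, $S\cup\{a,a'\}$. If $|S|\ge t$, all four values are $1$. Otherwise, $h=\min\{1,G\}$ on all four sets, and truncating a monotone submodular function preserves both properties.
\end{proof}

We now construct functions with a prescribed collection of peaks.

\begin{lemma}\label{lem:peaks}
For every $\delta\in(0,1/2)$, there are $\rho\in(0,1)$ and $L\ge1$ such that the following holds for all $K$. Let $(A_j)_{j\in J}$ be subsets of $V$ of size $K$ whose pairwise intersections have size at most $\rho K$. Call $S$ \emph{near} $A_j$ if $|S\cap A_j|>\delta K$. Then each feasible set is near at most $L$ of the $A_j$. Moreover, some $h\in\cF_1$ satisfies $h(A_j)\ge1-2\delta$ for all $j\in J$, and $h(S)\le1-1/e+2\delta$ for every feasible $S$ that is near none of the $A_j$.
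\end{lemma}
\begin{proof}
Let $\mathcal{D}\triangleq\{s\in[0,1/K]^V:|s|\le1/\delta+2\}$. For $s\in\mathcal{D}$, write $x_j\triangleq\sum_{v\in A_j}s_v\le1$ and $x_{jk}\triangleq\sum_{v\in A_j\cap A_k}s_v\le\rho$. Take $L\triangleq\lceil4(1/\delta+3)/\delta\rceil$ and $\rho\le L^{-2}$. Fewer than $L$ indices have $x_j\ge\delta/4$, since $L$ such indices would give $|s|\ge L\delta/4-\binom L2\rho>1/\delta+2$. This proves the first claim.

Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$. For $x\in[0,1]$, define
\begin{equation*}
\xi(x)\triangleq\int_0^x\chi(t-\delta)\,dt,\qquad r(x)\triangleq\int_0^x\frac{\xi(t)}{1-\xi(t)}\,dt.
\end{equation*}
We have $x-2\delta\le\xi(x)\le(x-\delta)_+$ and $1+r'=1/(1-\xi)$. Thus $r$ vanishes on $[0,\delta]$, $r'\ge0$, and
\begin{equation}\label{eqn:r}
0\le r''\le(1+r')^2\le\delta^{-2}.
\end{equation}
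Also,
\begin{equation}\label{eqn:r1}
1+r(1)\ge\int_{2\delta}^1\frac{dt}{1+2\delta-t}=\ln\frac1{2\delta}.
\end{equation}
Define the following smooth functions on $\mathcal{D}$:
\begin{align*}
H&\triangleq|s|+\sum_jr(x_j),\qquad P\triangleq\sum_{j<k}\chi(x_j)\chi(x_k)x_{jk}^2,\\
G&\triangleq1-e^{-H}-L\delta^{-2}P+\delta(|s|+1-e^{-|s|}).
\end{align*}
The term $1-e^{-H}$ creates the peaks, and $P$ restores submodularity where two peaks overlap.

In a neighborhood of any point of $\mathcal{D}$, at most $L^2$ terms of $P$ are nonzero. In the first and second derivatives of a term, every summand retains a factor $x_{jk}\le\rho$, unless both derivatives fall on $x_{jk}^2$. Hence there is $c_1$, depending only on $\delta$, such that $P\le c_1\rho$, $|\partial_uP|\le c_1\rho$, and
\begin{equation}\label{eqn:P}
\partial_u\partial_vP\ge2\sum_{j<k:\,u,v\in A_j\cap A_k}\chi(x_j)\chi(x_k)-c_1\rho.
\end{equation}
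Choose $\rho$ so small that
\begin{equation}\label{eqn:rho}
L\delta^{-2}c_1\rho\le\delta e^{-1/\delta-2}.
\end{equation}
Since $\partial_uH\ge1$, we then have $\partial_uG\ge\delta$, and so $G(s)\ge\delta|s|$. Next,
\begin{equation*}
\partial_u\partial_v(1-e^{-H})=e^{-H}\Big(\sum_{j:\,u,v\in A_j}r''(x_j)-\partial_uH\,\partial_vH\Big).
\end{equation*}
If at most one index has $u,v\in A_j$ and $x_j>\delta$, this expression is nonpositive by \eqref{eqn:r}, because $\partial_uH,\partial_vH\ge1+r'(x_j)$ for that index. Otherwise, it is at most $L\delta^{-2}$, while the sum in \eqref{eqn:P} is at least $1$. In both cases, \eqref{eqn:rho} gives
\begin{equation*}
\partial_u\partial_vG\le L\delta^{-2}c_1\rho-\delta e^{-|s|}\le0.
\end{equation*}
Therefore, Lemma~\ref{lem:truncate} applies to $S\mapsto G(\mathbf{1}_S/K)$ with $t=K/\delta$, and yields $h\in\cF_1$.

At $s=\mathbf{1}_{A_j}/K$, \eqref{eqn:r1} gives $e^{-H}\le2\delta$, and \eqref{eqn:rho} gives $L\delta^{-2}P\le\delta$. Thus $h(A_j)\ge1-2\delta$. If a feasible $S$ is near no $A_j$, then $H=|s|\le1$ at $s=\mathbf{1}_S/K$. Since $P\ge0$, we get $h(S)\le1-1/e+2\delta$.
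\end{proof}

\begin{theorem}\label{thm:above}
Fix $\alpha$ and $\Delta$ with $\alpha-\Delta>1-1/e$. There are constants $c,K_0>0$ such that the following holds whenever $K\ge K_0$ and $m/K\ge K_0$. Under Assumptions~\ref{ass:input} and~\ref{ass:protocol}, for every $\epsilon>0$, every protocol that achieves $(\alpha,\Delta)$ on $\cF_1$ uses at least $cK\log(m/K)$ bits across every cut.
\end{theorem}
\begin{proof}
Let $6\delta=\alpha-\Delta-(1-1/e)$, and take $\rho$ and $L$ from Lemma~\ref{lem:peaks}. Choose $K$ disjoint blocks of size $q\triangleq\lfloor m/K\rfloor$ in $V$, and consider the $q^K$ sets that consist of one element from each block. At most $2^Kq^{(1-\rho)K}$ of them share $\rho K$ or more elements with a given one. Greedy selection therefore gives $Q\ge q^{\rho K}2^{-K}$ such sets $A_1,\dots,A_Q$, with pairwise intersections smaller than $\rho K$. Let $\nu$ be uniform on them, and let $N\triangleq\delta Q/L$, which is at least $1$ for large $K_0$.

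Given a family $\cA$ of at most $N$ feasible sets, discard each $A_j$ that some member of $\cA$ is near. At most $\delta Q$ sets are discarded. Applying Lemma~\ref{lem:peaks} to the remaining ones shows that $\cF_1$ is $(N,1-1/e+2\delta,1-3\delta)$-evasive. Since $\alpha(1-3\delta)-\Delta\ge1-1/e+3\delta$, Lemma~\ref{lem:fixed} gives
\begin{equation*}
b\ge K(\rho\log q-1)-\log(L/\delta)-2.
\end{equation*}
This proves the theorem for large enough $K_0$.
\end{proof}

Theorem~\ref{thm:above} is tight up to the constant $c$. Agent $1$ can name a feasible maximizer of $g_1$ with $\lceil K\log(em/K)\rceil$ bits, which achieves $(1,2\epsilon)$. Above the greedy ratio, accurate estimates at the other agents thus save at most a constant factor.

We next turn to ratios below the threshold. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:kolmogorov}
There is a constant $c_2$ such that the following holds for all large $u$. Let $|U|=u$, let $k$ be an integer with $1\le k\le\log u$, and put $\kappa\triangleq c_2\sqrt{k\log\log u/\log u}$. For every nonempty family $\cA$ of subsets of $U$, there is $h\in\cF_1$ on the ground set $U$ such that
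\begin{equation*}
h(A)\le\frac{\log|\cA|}{k\log u}+\kappa\Big(1+\frac{|A|}k\Big),\quad\forall A\in\cA,
\end{equation*}
and $\E h(R)\ge1-\kappa$ for a uniformly random $k$-subset $R$ of $U$.
\end{lemma}

\begin{theorem}\label{thm:below}
Fix $\alpha>\Delta$, and let $m\to\infty$ with $K\le\sqrt m$. Under Assumptions~\ref{ass:input} and~\ref{ass:protocol}, for every $\epsilon>0$, every protocol that achieves $(\alpha,\Delta)$ on $\cF_1$ uses
\begin{equation*}
b=\Omega\Big(\min\Big\{K,\frac{\log m}{\log\log m}\Big\}\log m\Big)
\end{equation*}
bits across every cut. If $K=o(\log m/\log\log m)$, then $b\ge(\alpha-\Delta-o(1))K\log m$.
\end{theorem}
\begin{proof}
For an integer $k\le K$ to be chosen, take $p\triangleq\lfloor K/k\rfloor$ disjoint blocks $U_1,\dots,U_p$ of size $u\triangleq\lfloor m/p\rfloor\ge\lfloor\sqrt m\rfloor$. Let $\nu$ select a uniform $k$-subset of each block. Given a family $\cA$ of at most $N$ feasible sets, apply Lemma~\ref{lem:kolmogorov} to $\{A\cap U_j:A\in\cA\}$ to obtain $h_j$, and let $h^\cA(S)\triangleq\frac1p\sum_jh_j(S\cap U_j)$. Since $K\le2kp$, this shows that $\cF_1$ is evasive with
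\begin{equation*}
M_0=\frac{\log N}{k\log u}+3\kappa,\qquad M_1=1-\kappa.
\end{equation*}
For $N=2^{b+3}$, Lemma~\ref{lem:fixed} forces $M_0\ge\alpha M_1-\Delta$. Hence
\begin{equation*}
b+3\ge(\alpha-\Delta-4\kappa)k\log u.
\end{equation*}
For the first claim, take $k=\min\{K,\lfloor c'\log m/\log\log m\rfloor\}$, with $c'>0$ small enough that $8\kappa\le\alpha-\Delta$. For the second, take $k=K$, so that $u=m$ and $\kappa=o(1)$.
\end{proof}

By submodularity, some subset of an optimal set has size at most $\lceil\alpha K\rceil$ and value at least $\alpha\OPT(f)$. Agent $1$ can thus achieve $(\alpha,2\epsilon)$ by naming $\lceil\alpha K\rceil$ elements. So when $K\to\infty$ with $K=o(\log m/\log\log m)$, the leading constant in Theorem~\ref{thm:below} is exact in the limit of small $\Delta=2\epsilon$. For larger $K$, Theorem~\ref{thm:upper} shows that this linear growth in $K$ must stop if $\alpha<1-1/e$.

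\section{Nonsubmodular Objective Functions}
The greedy algorithm needs only \eqref{eqn:ratio}, and its guarantee varies continuously with $\gamma$. Lemma~\ref{lem:gauss}, in contrast, uses the sign of every second difference. We now show that Theorem~\ref{thm:upper} has no counterpart for any fixed $\gamma<1$.

\begin{lemma}\label{lem:softmin}
Let $\gamma\in(0,1)$, $\beta\triangleq2(1-\gamma)$ and $q\triangleq\lfloor m/K\rfloor$. For every $N\ge1$, the class $\cF_\gamma$ is $(N,\frac{\ln N}{\beta K},1-\frac4q)$-evasive.
\end{lemma}
\begin{proof}
Given $\cA$, define
\begin{equation*}
\varphi(S)\triangleq-\frac1\beta\ln\Big(\frac1{|\cA|}\sum_{A\in\cA}e^{-\beta|S\setminus A|}\Big).
\end{equation*}
This function is monotone nondecreasing, satisfies $0\le\varphi(S)\le|S|$, and is at most $(\ln N)/\beta$ on $\cA$.

Fix $S$, draw $A\in\cA$ with probability proportional to $e^{-\beta|S\setminus A|}$, and let $p_a\triangleq\Pr(a\notin A)$. For $a\notin S$,
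\begin{equation*}
\varphi(a\mid S)=-\frac{\ln(1-(1-e^{-\beta})p_a)}\beta\ge\frac{1-e^{-\beta}}\beta p_a\ge\gamma p_a.
\end{equation*}
For $X$ disjoint from $S$, Jensen's inequality gives
\begin{equation*}
\varphi(X\mid S)=-\frac1\beta\ln\E e^{-\beta|X\setminus A|}\le\sum_{a\in X}p_a.
\end{equation*}
Thus $\varphi$ satisfies \eqref{eqn:ratio}. So does $h^\cA\triangleq\min\{1,\varphi/K\}$, because with $t=(K-\varphi(S))_+$ we have
\begin{equation*}
\sum_{a\in X}\min\{t,\varphi(a\mid S)\}\ge\gamma\min\{t,\varphi(X\mid S)\}.
\end{equation*}

Let $R\sim\nu$ consist of one independent uniform element from each of $K$ disjoint blocks $V_1,\dots,V_K$ of size $q$. For a feasible $A$,
\begin{equation*}
\E e^{\beta|R\cap A|}=\prod_j\Big(1+(e^\beta-1)\frac{|A\cap V_j|}q\Big)\le e^{4\beta K/q},
\end{equation*}
since $e^\beta-1\le4\beta$ for $\beta\le2$. Jensen's inequality now gives $\E\varphi(R)\ge K-4K/q$. Finally, $h^\cA(R)=\varphi(R)/K$, since $|R|=K$.
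\end{proof}

\begin{theorem}\label{thm:weak}
Let $\gamma\in(0,1)$ and $K\le m$. Under Assumptions~\ref{ass:input} and~\ref{ass:protocol}, for every $\epsilon>0$, every protocol that achieves $(\alpha,\Delta)$ on $\cF_\gamma$ uses
\begin{equation*}
b\ge2(1-\gamma)\Big(\alpha-\Delta-\frac4{\lfloor m/K\rfloor}\Big)K-2
\end{equation*}
bits across every cut.
\end{theorem}
\begin{proof}
Let $w\triangleq\alpha-\Delta-4/q$, which we may assume to be positive, and take $N=2^{\beta Kw}$. Then $\frac{\ln N}{\beta K}=w\ln2<\alpha(1-4/q)-\Delta$. The result follows from Lemmas~\ref{lem:fixed} and~\ref{lem:softmin}.
\end{proof}

Consider the guarantee $\alpha=1-e^{-\gamma}$ of \cite[Corollary~1]{ye2020}, with $\gamma<1$ fixed, a small additive term, and $K$ and $m/K$ large. By Theorem~\ref{thm:weak}, naming one element per greedy round is then within a factor $O(\log m)$ of the best possible agreement protocol, however long the agents average.

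\section{Conclusions}
We studied the number of bits needed to turn approximate consensus on an objective into exact agreement on a solution, for agents with unlimited computation and no shared randomness. For monotone submodular functions, this number is polylogarithmic in $m$ at every fixed ratio below $1-1/e$. At every fixed ratio above $1-1/e$ it is $\Theta(K\log(m/K))$, for large $K$ and $m/K$ and a small additive term of at least $2\epsilon$. In the same range of parameters, any fixed departure from submodularity makes it at least linear in $K$ at every constant ratio. Two gaps remain. Below the threshold and for $\log m\le K\le\sqrt m$, the cost lies between $\log^2m/\log\log m$ and $\log^3m\log\log m$. For $\gamma<1$, it lies between $K$ and $K\log(m/K)$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:kolmogorov}:}
Identify $U$ with $\{1,\dots,u\}$, and encode each subset as an increasing list. Let $C(\cdot)$ denote plain Kolmogorov complexity, conditioned on a string that encodes $u$ and $\cA$. We use the following standard facts \cite{hammer2000,shen2017}, whose constants do not depend on the condition. Fewer than $2^{t+1}$ strings have complexity at most $t$. A computable map with $t$ bits of advice increases complexity by $O(t+1)$. For strings $x,y,z$ of length at most $\ell$,
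\begin{equation*}
C(x,y,z)+C(x)\le C(x,y)+C(x,z)+O(\log\ell).
\end{equation*}

Consider sets of size at most $2\log u+3$. Their encodings have length $O(\log^2u)$. One can pass between $S\cup a$ and the pair $(S,a)$ with $O(\log\log u)$ bits of advice, and likewise for two added elements. Hence there is an absolute constant $c_0\ge1$ such that, with $D\triangleq c_0\log\log u$, these sets satisfy
\begin{align*}
C(S\cup a)&\ge C(S)-D,\\
C(S\cup\{a,a'\})+C(S)&\le C(S\cup a)+C(S\cup a')+D
\end{align*}
for distinct $a,a'\notin S$. We may also assume that $C(\emptyset)\le D$, and that $C(A)\le\log|\cA|+D$ for $A\in\cA$, since $A$ is specified by its index.

Let $M\triangleq\lceil\sqrt{2k\log u/D}\rceil+2$, so that $3\le M\le2\log u+3$. For $|S|\le M$, define
\begin{equation*}
G(S)\triangleq\frac1{k\log u}\Big(C(S)-C(\emptyset)+D\sum_{t=0}^{|S|-1}(M-t)\Big).
\end{equation*}
The last term in the parentheses has first differences at least $D$ and second differences equal to $-D$. Thus $G$ is monotone nondecreasing and has nonpositive second differences. For $|S|\ge M-2$, the expression in parentheses is at least
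\begin{equation*}
D(M^2+M-8)/2\ge D(M-2)^2/2\ge k\log u.
\end{equation*}
Lemma~\ref{lem:truncate}, with $t=M-2$, now yields $h\in\cF_1$.

For $A\in\cA$, we have
\begin{equation*}
h(A)\le\frac{\log|\cA|+D+DM|A|}{k\log u}.
\end{equation*}
For $|A|<M-2$ this follows from the definition of $G$, and otherwise the right-hand side is at least $1$. Both $D/\log u$ and $DM/\log u$ are $O(\sqrt{k\log\log u/\log u})$, which gives the first claim.

There are at least $(u/k)^k$ subsets of size $k$. With probability at least $1-2/\log u$, the random set $R$ therefore has $C(R)\ge k\log(u/k)-\log\log u$. On this event,
\begin{equation*}
h(R)\ge1-\frac{k\log k+2D}{k\log u}=1-O\Big(\frac{\log\log u}{\log u}\Big).
\end{equation*}
This gives the second claim for large enough $c_2$.\hfill\QED

\end{document}
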